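# The Cost of a Canonical Pose: Hardness of LexiCan, and Expected Linear Time with Rounding and Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonicalization places every 3D point cloud in a standard pose, so that an ordinary network can process it. LexiCan does this exactly, in $O(n^2\log n)$ worst-case time for $n$ points. We ask how far this time can be reduced. For LexiCan's own exact maps on labeled clouds, we find polynomial barriers: the $\mathrm O(3)$ map is as hard as detecting three collinear points in the plane, and the $\mathrm{SO}(3)$ map is as hard as Hopcroft's incidence problem. For every exact rule, we prove an unconditional $\Omega(n\log n)$ bound for algebraic computation trees. It holds even if only the rotation is returned and zero-error randomness is allowed. Finally, we introduce GridCan, which passes this bound in the model used for linear-time closest pairs, a real RAM with rounding and hashing. It never errs, and it finds a canonical pose of every cloud in expected $O(n)$ time. In that model it also decides congruence in $\mathbb R^3$ in expected linear time.

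## 1 Introduction

Molecules and scanned shapes are often stored as 3D point clouds, in an arbitrary orientation and an arbitrary order. A canonicalization removes this freedom before the cloud reaches a network. It runs on every input, so its cost matters.

Sanchez et al. (2026) propose LexiCan. It tries each of $k$ farthest points as a pole, canonicalizes the cloud about that pole, and keeps the lexicographically least result. This takes $O(kn\log n)$ time, and $k=n$ for an unlabeled cloud on a sphere. Other exact methods take $O(n\log n)$ time, which has been regarded as optimal since the 1980s.

Two questions remain. The first is whether the quadratic cost belongs to LexiCan's algorithm or to the map it computes. The second is whether $n\log n$ is really the limit. A permutation-invariant network, such as the Transformer used by Sanchez et al., needs the rotation but ignores the order of the rows. The classical lower bound does not cover this task, because it relies on comparing two sorted outputs.

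Our contributions are the following.

1. **Hardness of the LexiCan maps.** With three labels, the exact $\mathrm O(3)$ map decides whether three of $m$ planar points are collinear. With two labels, the exact $\mathrm{SO}(3)$ map decides Hopcroft's problem (Theorem 1). The best exponents we know for these problems are $2$ and $4/3$. So the exponent $2$ for the $\mathrm O(3)$ map cannot be lowered without a breakthrough on collinearity testing.

2. **A lower bound for the pose alone.** Every zero-error algebraic algorithm needs $\Omega(n\log n)$ expected time to return a canonical rotation, even for unlabeled clouds (Theorem 2). The bound is tight.

3. **Linear time with rounding and hashing.** GridCan returns an exact canonical pose under $\mathrm{SO}(3)$ or $\mathrm O(3)$ in expected $O(n)$ time on every input. It also decides congruence and lists the symmetries of a non-collinear cloud within this time (Theorem 3).

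4. **The same generic regularity.** GridCan is locally Lipschitz almost everywhere. For $\mathrm{SO}(3)$ and $n\ge4$, a variant with the same running time agrees with LexiCan almost everywhere (Proposition 4).

All results assume exact real arithmetic. We do not analyze LexiCan's tolerance-based implementation.

## 2 Related Work

**Point cloud canonicalization.** ASUN (Baker et al., 2024) and LexiCan are explicit canonicalizations with worst-case bounds $O(n\log n)$ and $O(n^2\log n)$. Dym et al. (2024) show that continuous canonicalizations do not exist in general.

**Congruence and symmetry.** Circular words solve the planar problems in $O(n\log n)$ time (Manacher, 1976; Wolter et al., 1985). The same bound holds in dimension three (Atkinson, 1987; Alt et al., 1988) and four (Kim and Rote, 2016). Matching lower bounds come from set equality (Atallah, 1985; Highnam, 1986; Atkinson, 1987). Chang et al. (2026) study planar congruence in the streaming model. We know of no earlier linear bound for unordered sets with real coordinates, even in the plane.

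GridCan borrows closest-pair pruning from Atkinson and from Kim and Rote, least cyclic shifts from Booth (1980), and randomized grids from Rabin (1976) and Golin et al. (1995). What we add is a way to make every canonical choice without sorting the points.

**Hard geometric problems.** Three collinear points among $m$ can be detected in $O(m^2)$ time (Edelsbrunner et al., 1986), and we know of no $O(m^{2-\varepsilon})$ algorithm. The problem is 3SUM-hard (Gajentaan and Overmars, 1995) and needs $\Omega(m^2)$ sidedness queries (Erickson and Seidel, 1995). Hopcroft's problem asks whether any of $m$ points lies on any of $m$ lines. It can be solved in $O(m^{4/3})$ time (Chan and Zheng, 2022), which is optimal for partitioning algorithms (Erickson, 1996).

## 3 Preliminaries

A cloud is a list $P=((\mathbf x_i,\ell_i))_{i=1}^n$ of points $\mathbf x_i\in\mathbb R^3$ with labels $\ell_i$, centered so that $\sum_i\mathbf x_i=0$. We encode labels as real numbers. Let $G$ be $\mathrm{SO}(3)$ or $\mathrm O(3)$.

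**Definition 1 (Pose algorithm).** *A pose algorithm for $G$ maps each list $P$ to some $Q\in G$, such that the labeled multiset $QP$ depends only on the orbit of $P$ under $G$ and reordering.*

Sorting the rows of $QP$ gives a canonicalization in the sense of Sanchez et al.

**Models of computation.** The *algebraic model* is the real RAM with $+,-,\times,\div,\sqrt{\ }$, comparisons, and operations on $O(\log n)$-bit integers. For each $n$, its algorithms unfold into algebraic computation trees. The *grid model* adds random choices, the floor function, and a dictionary on integer vectors with constant expected time per operation. This is the usual setting for linear-time closest pairs. We use the floor function only to name grid cells.

**The LexiCan maps.** Labels are ranked from rarest (rank $0$) to most frequent. Among the points of largest norm, those of least rank are the *poles*. For each pole $p$, LexiCan does the following.

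**(1)** Rotate $p$ onto the positive $z$-axis. Each off-axis point then has a rank $a$, a distance $\rho$ from the axis, an azimuth, and a height $h$.

**(2)** List these points by increasing azimuth, breaking ties by $(a,\rho,h)$. The *letter* of a point is $(a,\rho,\delta,h)$, where $\delta$ is the counterclockwise angle to the next point of the circular list.

**(3)** The *start* is the first point of the least cyclic shift of this word. Rotate about the axis until the start projects onto the positive $y$-axis.

**(4)** For $\mathrm O(3)$, repeat (2) and (3) for the mirror image, and keep the version with the smaller key. The key begins with the entire sequence of ranks, read from the start.

**(5)** Sort the rows by $(a,x,y,z)$.

The output, $\mathcal C_3^{\mathrm{SO}}(P)$ or $\mathcal C_3^{\mathrm O}(P)$, is the lexicographically least of these lists over all poles.

## 4 Lower Bounds for Canonicalization

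### 4.1 Computing the LexiCan Maps

**Theorem 1 (Hardness of LexiCan).** *The following constructions take $O(m\log m)$ time in the algebraic model.*

*(a) From $m\ge3$ distinct points in the plane, one can build a cloud $P$ of $7m+6$ distinct points with three labels. The first row of $\mathcal C_3^{\mathrm O}(P)$ has $x<0$ if and only if three of the given points are collinear.*

*(b) From $m$ points and $m$ lines in the plane, one can build a cloud $P$ of $O(m)$ points with two labels. The first row of $\mathcal C_3^{\mathrm{SO}}(P)$ has $x<-1/4$ if and only if some point lies on some line.*

Hence, for $0<\varepsilon<1/3$, an $O(n^{2-\varepsilon})$ algorithm for $\mathcal C_3^{\mathrm O}$ gives the same bound for collinearity testing. An $O(n^{4/3-\varepsilon})$ algorithm for $\mathcal C_3^{\mathrm{SO}}$ gives the same bound for Hopcroft's problem. This remains true if the algorithm returns only LexiCan's pose, since one scan then finds the first row.

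Part (a) exploits the key in step (4). Two rank sequences can agree for a long time without any geometric symmetry, and we arrange that a collinear triple breaks the agreement. All proofs are in Appendix A.

### 4.2 Computing Any Canonical Pose

A *zero-error algebraic algorithm* is a probability distribution over algebraic computation trees, each of which satisfies Definition 1 on the inputs where it halts. This includes deterministic and Las Vegas algorithms. It even allows the canonical form to depend on a shared seed.

**Theorem 2 (Lower bound for the pose alone).** *Every zero-error algebraic pose algorithm for $\mathrm{SO}(3)$ or $\mathrm O(3)$ takes $\Omega(n\log n)$ expected time on some ordering of one fixed unlabeled cloud. The cloud consists of $\pm j\mathbf e_1$ for $1\le j\le\lfloor n/2\rfloor$, together with the origin if $n$ is odd.*

On a symmetric cloud, the algorithm may choose between equivalent rotations in any way, including by the input order. So its output does not directly reveal the symmetry. We show that two runs on shuffled inputs nevertheless certify the symmetry with constant probability.

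## 5 GridCan: Canonical Poses Without Sorting

GridCan finds a bounded equivariant set of axes, fixes the rotation about each one, and keeps the least result.

### 5.1 Pruning a Set of Rotations

**Lemma 1 (Grid primitives; Rabin, 1976; Golin et al., 1995).** *Given $N$ vectors in a fixed dimension, one can group equal vectors and list all closest pairs of distinct vectors in expected $O(N)$ time in the grid model. There are $O(N)$ such pairs.*

Grouping answers a batch of membership queries. It also compares the sorted lists of two clouds of equal size without sorting them, because the least record $(\ell,x,y,z)$ whose multiplicities differ decides the comparison.

Let $F$ be a nonempty finite subset of $\mathrm{SO}(2)$ or $\mathrm{SO}(3)$, with the Frobenius distance. Repeat these steps.

**(1)** If $|F|=1$, stop.

**(2)** Let $g$ be the lexicographically least matrix $f^{-1}f'$ over all ordered closest pairs $(f,f')$ of $F$.

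**(3)** Let $F'=\{f\in F:fg\in F\}$. If $F'=F$, stop. Otherwise replace $F$ by the smaller of $F'$ and $F\setminus F'$, choosing $F'$ on a tie.

We call the final set the *core*. If it has at least two elements, we call the final $g$ its *step*.

**Lemma 2 (Cores).** *The core is found in expected $O(|F|)$ time. Multiplying $F$ on the left by a rotation multiplies the core by that rotation and leaves the step unchanged. In $\mathrm{SO}(2)$ the core is a regular polygon, possibly with one or two vertices. There is an absolute constant $c_0$ such that, in $\mathrm{SO}(3)$, the step of a core with more than $c_0$ elements has angle in $(0,\pi/6]$.*

### 5.2 Canonicalization About a Fixed Axis

Given a unit vector $p$, choose any $A\in\mathrm{SO}(3)$ with $Ap=\mathbf e_3$. Write $A\mathbf x_i=(z_i,h_i)\in\mathbb C\times\mathbb R$. If every $z_i$ is zero, return $A$. Otherwise proceed as follows.

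**(1)** Compute the core of the set of directions $z_i/|z_i|$, $z_i\neq0$. It is a regular $k$-gon. Number its vertices $u_v$, $v\in\mathbb Z_k$, counterclockwise from any vertex.

**(2)** Merge identical labeled points. The *position* of an off-axis point is the $v$ with $\arg(z/u_v)\in[0,2\pi/k)$. Its *color* is $(\ell,h,z/u_v,\text{multiplicity})$. Let $S_c\subseteq\mathbb Z_k$ be the set of positions with color $c$.

**(3)** For each color, form the circular word of gaps between consecutive elements of $S_c$. Let $r_c\in S_c$ start its least cyclic shift. Let $d_c$ be the sum of the gaps over one least period of the word.

**(4)** For each value $d$ among the $d_c$, let $r(d)=r_c$ for the least color $c$ with $d_c=d$.

**(5)** Start with $\Gamma=\mathbb Z_k$. For each such $d$ in increasing order, keep only the $v\in\Gamma$ that minimize $(v-r(d))\bmod d$.

**(6)** For any $v\in\Gamma$, return $A$ followed by the planar rotation $z\mapsto z/u_v$.

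Steps (4) and (5) replace a sort of the colors. One color per period suffices to reach the symmetry group of the whole cloud about the axis.

**Lemma 3 (Fixed axis).** *The posed multiset does not depend on the choices made above. It is unchanged if $P$ is reordered or if $P$ and $p$ are rotated together. The procedure takes expected $O(n)$ time.*

### 5.3 Canonicalization of a Labeled 3D Point Cloud

If every point is at the origin, return the identity. Otherwise let $U$ be the set of directions of the nonzero points.

**(1)** If $|U|\le2$, take $U$ as the set of axes and go to (4).

**(2)** For each ordered closest pair $(x,y)$ of $U$, form the rotation whose first two columns come from Gram–Schmidt on $x,y$. Let $F$ be the core of this set of rotations.

**(3)** If $|F|\le c_0$, take the first columns of its elements as the axes and go to (4). Otherwise the step is a rotation by an angle in $(0,\pi/6]$ about a unique unit vector $\xi$. Replace $U$ by $\{f\xi:f\in F\}$ and go to (1).

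**(4)** Apply Section 5.2 to each axis. Return a pose whose cloud is least in the order of Section 5.1.

**$\mathrm O(3)$ canonicalization.** Compute poses $Q$ for $P$ and $Q'$ for $-P$. Return whichever of $Q$ and $-Q'$ maps $P$ to the smaller cloud.

**Theorem 3 (Correctness and runtime of GridCan).** *In the grid model, GridCan is a pose algorithm for $\mathrm{SO}(3)$ and for $\mathrm O(3)$. Its posed multiset does not depend on the random choices, and it takes expected $O(n)$ time on every input. Within the same time one can decide whether two labeled clouds are congruent, and list all symmetries of a non-collinear cloud. In the algebraic model, the same posed multiset can be computed deterministically in $O(n\log n)$ time.*

### 5.4 Regularity of GridCan

**Proposition 4 (Generic regularity).** *Fix $n$ and the labels. The sorted output of GridCan is locally Lipschitz at almost every centered cloud. For $n\ge4$, there is also an $\mathrm{SO}(3)$ pose algorithm with expected $O(n)$ time in the grid model whose sorted rows give $\mathcal C_3^{\mathrm{SO}}$ almost everywhere.*

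## 6 Conclusion and Future Work

LexiCan's worst-case cost is tied to its rule for breaking ties, since its exact maps encode collinearity testing and Hopcroft's problem. If the rule may change, a canonical pose costs $\Theta(n\log n)$ for zero-error algebraic algorithms, and expected $\Theta(n)$ with rounding and hashing.

Theorem 1 gives reductions, so the polynomial bounds drawn from it are conditional. It leaves the exponent of $\mathcal C_3^{\mathrm{SO}}$ open between $4/3$ and $2$. Theorem 2 does not cover algorithms that may err, and whether a small error probability can replace rounding in three dimensions remains open.

## A Proofs of Technical Results

### Proof of Theorem 1(a)

**Normalization.** Let the points be $(s_i,t_i)$. Replace $s$ by $s+\lambda t$, where $\lambda>0$ times the range of the $t_i$ is less than every nonzero gap between the $s_i$. The $s_i$ are now distinct. Shrink $t$, and then both coordinates, until
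$$|t_i-t_j|<|s_i-s_j|\quad(i\ne j),\qquad |s_i|,|t_i|\le1 .$$
These maps preserve collinearity, and they are found by sorting.

**The cloud.** Let $v_i$ be the unit vector along $(s_i,t_i,1)$. Put $w_j=\frac14\left(\frac{j}{m+3},1,0\right)$ for $0\le j\le m+2$. With $i$ ranging over $1,\dots,m$, the cloud is:

| Label | Points | Count |
|---|---|---|
| $\mathsf A$ | $q=\frac14w_0$ and $u=-w_{m+1}$ | $2$ |
| $\mathsf B$ | $v_i,\ -\frac45v_i,\ w_i$ | $3m$ |
| $\mathsf C$ | $\frac12v_i,\ -\frac7{10}v_i,\ \frac12w_i,\ -\frac32w_i$, and $-q,\ -u,\ \pm w_{m+2}$ | $4m+4$ |

The points are distinct and sum to zero. The ranks satisfy $\mathsf A<\mathsf B<\mathsf C$. Only the $v_i$ have norm $1$, and all other points are shorter, so the poles are the $v_i$. Fix a pole $v_i$.

**The start.** The third coordinate of $v_i$ is at least $1/\sqrt3$. Since $u$ lies in the plane $z=0$,
$$\rho(u)\ge |u|/\sqrt3\ge 1/(4\sqrt3)>1/16\ge\rho(q)>0 .$$
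So $q$ is the start, both for the cloud and for its mirror image.

**The azimuths.** Define $\pi(x,y,z)=(x-s_iz,\ y-t_iz)$. Its kernel is the axis, and
$$\det\big(w,w',(s_i,t_i,1)\big)=\det(\pi w,\pi w').$$
Hence $\pi$ preserves the cyclic order of azimuths, including ties.

The map $\pi$ fixes the multiples of the $w_j$, which lie in the vertical double cone $|x|<|y|$. The four multiples of $v_i$ lie on the axis and are not in the word. For $j\ne i$, the multiples of $v_j$ go to the two rays along $\pm(s_j-s_i,\ t_j-t_i)$, which lie in the horizontal double cone $|y|<|x|$. Each of these rays receives one $\mathsf B$ and one $\mathsf C$ from index $j$.

**The two rank sequences.** Points of equal azimuth are listed by increasing rank in both versions. Going clockwise from $q$, we first meet the rays of $w_1,\dots,w_m$. So the mirror image has the rank sequence
$$\mathsf A\,(\mathsf{BC})^m\cdots .$$
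Going counterclockwise, we first cross the left half of the horizontal cone, and then meet $-w_{m+2}$. That half contains one ray for each $j\ne i$. Two indices $j,j'$ share a ray exactly when the points $i,j,j'$ are collinear. So the unreflected sequence is
$$\mathsf A\ \mathsf B^{r_1}\mathsf C^{r_1}\cdots\mathsf B^{r_b}\mathsf C^{r_b}\ \mathsf C\cdots,\qquad r_1+\dots+r_b=m-1,$$
where $r_1,\dots,r_b\geq1$ count the indices on each ray.

Suppose that point $i$ is in no collinear triple. Then every $r_l$ equals $1$. The sequences first differ just after $\mathsf A(\mathsf{BC})^{m-1}$, where the mirror image has $\mathsf B$ and the other has $\mathsf C$. The mirror image is kept.

Otherwise, consider the first block with $r_l\ge2$. It begins with $\mathsf{BB}$ where the mirror image has $\mathsf{BC}$. The unreflected version is kept.

**The output.** In both versions $q$ has $x=0$. The counterclockwise angle from $q$ to $u$ lies in $(0,\pi)$. So $u$ has $x<0$ in the unreflected version and $x>0$ in the mirror image. These are the only points of rank $0$. The list for pole $v_i$ therefore begins with $x<0$ if point $i$ is in a collinear triple, and with $x=0$ otherwise. Taking the minimum over the poles proves the claim. ∎

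### Proof of Theorem 1(b)

**Normalization.** Remove duplicates, and handle vertical lines by sorting. If this finds an incidence, or leaves fewer than two lines, the answer is known and we construct the cloud from a fixed instance with that answer. Let $m'\ge2$ lines remain.

Translate so that the line $s=0$ is strictly to the left of all points and all crossings. The leftmost crossing involves two lines that are adjacent in their order at $s=-\infty$, so it is found by sorting. Shrink $t$ until the lines are $t=\mu_is+\beta_i$ with $|\mu_i|,|\beta_i|\le1/100$. The $\beta_i$ are distinct. Put $\gamma=\min_{i\ne k}|\beta_i-\beta_k|\le1/50$.

**The cloud.** Let $p_i$ and $\nu_i$ be the unit vectors along $(0,\beta_i,1)$ and $(-\mu_i,1,-\beta_i)$. The plane $H_i=\nu_i^\perp$ contains $p_i$, and
$$\gamma/2\le|\langle\nu_i,p_k\rangle|\le1/50\qquad(k\ne i).\tag{1}$$
Let $\tau_i\in H_i$ be the unit vector orthogonal to $p_i$ with positive first coordinate. Then $\tau_i\times p_i=-\nu_i$.

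For each input point $(s_j,t_j)$, let $y_j$ be the vector of length $1/2$ along $(s_j,t_j,1)$. It lies in $H_i$ exactly when point $j$ lies on line $i$. Let $S>0$ be the sum of the first coordinates of the $y_j$, and put $\epsilon=\min(\gamma/20,\ S/m')$.

Give label $\mathsf A$ to the points
$$q_i=\tfrac14p_i+\epsilon\tau_i,\qquad q_i'=\tfrac12p_i-\epsilon\tau_i,\qquad u=(0,\tfrac12,0).$$
Give label $\mathsf B$ to the $p_i$, the $y_j$ and the $\frac12q_i'$. Suppose these are $N$ points in all, with sum $\sigma$. Add $2N$ copies of $-\sigma/(2N)$ with label $\mathsf B$.

The cloud is centered, $\mathsf A$ has rank $0$, and the poles are the $p_i$. The first coordinate of $\sigma$ is at least $S-m'\epsilon/2>0$. So the only points with positive first coordinate are the $y_j$ and the $q_k$.

**The start.** Fix a pole $p_i$. By (1), for $k\ne i$ the distances of $q_k$ and $q_k'$ from $H_i$ lie between $\gamma/8-\epsilon>\epsilon$ and $1/100+\epsilon<0.02$. Also $\langle\nu_i,u\rangle\ge0.49$. Since $H_i$ contains the axis, $q_i$ and $q_i'$ are the only rank-$0$ points with $\rho\le\epsilon$. One of them is the start.

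The point $\frac12q_i'$ has the same azimuth as $q_i'$ and a larger rank. So the letter of $q_i'$ is $(0,\epsilon,0,\frac12)$.

The letter of $q_i$ is $(0,\epsilon,\delta,\frac14)$. The points with the azimuth of $q_i$ are those of $H_i$ with positive first coordinate. Apart from $q_i$, these are the $y_j$ that lie in $H_i$, and they have larger rank. So $\delta=0$ exactly when line $i$ contains an input point. The start is $q_i$ in that case and $q_i'$ otherwise.

**The output.** If the start is $q_i$, the $x$-axis of the pose is $\tau_i\times p_i=-\nu_i$, and $u$ has $x\le-0.49$. If the start is $q_i'$, the $x$-axis is $\nu_i$, and every rank-$0$ point has $x>-0.02$. Taking the minimum over the poles proves the claim. ∎

### Proof of Theorem 2

We use the following theorem of Ben-Or (1983). If an algebraic computation tree of depth $H$ accepts a subset of $\mathbb R^m$ with $N$ connected components, then $2^H3^{m+H}\ge N$.

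Put $m=\lfloor n/2\rfloor$ and $x=(1,\dots,m)$. For $a,b\in\mathbb R_{>0}^m$ with equal sums, let
$$L(a,b)=(a_1\mathbf e_1,\dots,a_m\mathbf e_1,\ -b_1\mathbf e_1,\dots,-b_m\mathbf e_1),$$
with the origin appended if $n$ is odd. This list is centered.

Fix one tree from the distribution. Write $u(a,b)=Q\mathbf e_1$, where $Q$ is its output on $L(a,b)$. Let $T$ be its average running time on $L(\sigma x,\pi x)$, for independent uniform permutations $\sigma,\pi$. It suffices to show $T\ge cm\log m$ for an absolute $c>0$ and large $m$. Averaging over the trees then gives the theorem. We may assume that $T$ is finite.

**Agreement certifies equality.** For any permutations $\sigma,\pi,\sigma',\pi'$, the lists $L(\sigma x,\pi b)$ and $L(\sigma'b,\pi'x)$ differ by a half-turn about $\mathbf e_3$ and a reordering. Suppose that the tree halts on both and that
$$u(\sigma x,\pi b)=u(\sigma'b,\pi'x)=u.\tag{2}$$
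By Definition 1, the multisets $\{x_iu\}\cup\{-b_iu\}$ and $\{b_iu\}\cup\{-x_iu\}$ coincide. Comparing the positive multiples of $u$ shows that $b$ is a permutation of $x$.

**Agreement is likely.** Now let $b$ be a permutation of $x$, and let $\sigma,\pi,\sigma',\pi'$ be independent and uniform. The two lists are then independent, and each has the distribution used to define $T$.

All these lists have the same posed multiset, which spans one line. So $u(\cdot,\cdot)$ takes at most two values on them, and (2) holds with probability at least $1/2$. By Markov's inequality, each run exceeds $8T$ steps with probability at most $1/8$. Hence, with probability at least $1/4$, both runs finish within $8T$ steps and (2) holds. By averaging, one fixed choice of $\sigma,\pi,\sigma',\pi'$ has this outcome for at least $m!/4$ permutations $b$.

**Counting.** Build a tree with input $b\in\mathbb R^m$. It checks that $b$ is positive and has the same sum as $x$. It then simulates the two runs, for the fixed permutations, for at most $8T$ steps each. It accepts if both finish and (2) holds.

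This tree has depth $O(T+m)$. It accepts only permutations of $x$, and at least $m!/4$ of them. The accepted set is finite, so it has at least $m!/4$ components. Ben-Or's theorem gives $T=\Omega(m\log m)$. ∎

### Proof of Lemma 1

We recall the standard argument and check that repeated vectors do no harm. Insert the vectors in random order. Once two distinct vectors have appeared, store the distinct ones in a grid whose side $\Delta$ is their current minimum distance.

Each cell holds $O(1)$ vectors. By looking at adjacent cells, we find in constant expected time whether a new vector is a repeat and whether it lowers $\Delta$. If it lowers $\Delta$, we rebuild the grid.

Among the first $i$ vectors, removing one changes $\Delta$ only if it has multiplicity one and lies in every closest pair. At most two vectors do. So step $i$ causes a rebuild, of expected cost $O(i)$, with probability at most $2/i$. The total expected cost is $O(N)$. A final scan of adjacent cells lists the closest pairs, of which each vector is in $O(1)$. ∎

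### Proof of Lemma 2

The set $F'$ is nonempty, because $g$ comes from a pair in $F$. So every round that does not stop leaves a nonempty set of at most half the size. By Lemma 1, the expected costs form a geometric series.

Left multiplication preserves distances and the matrices $f^{-1}f'$. This gives the equivariance.

The distance $\|f-f'\|$ increases with the rotation angle of $f^{-1}f'$. So the angle $\theta$ of the step is the least angle between elements of the core, and the core is closed under multiplication by the step. In $\mathrm{SO}(2)$, all consecutive gaps therefore equal $\theta$. In $\mathrm{SO}(3)$, compactness bounds the size of any set whose pairwise angles exceed $\pi/6$. We take this bound as $c_0$. ∎

### Proof of Lemma 3

The case in which all points lie on the axis is immediate, and points on the axis are not moved by any choice.

**Invariance.** Changing $A$, or rotating $P$ and $p$ together, multiplies all $z_i$ by one unit complex number. By Lemma 2, the polygon is multiplied by the same number. Such a change, or a renumbering of the polygon, leaves all colors fixed and adds a common shift to all positions. Reordering $P$ changes nothing.

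Two elements of $S_c$ give the same reading of the gap word exactly when the shift between them preserves $S_c$. So $d_c$ divides $k$, the stabilizer of $S_c$ is $d_c\mathbb Z_k$, and the least readings start exactly at $r_c+d_c\mathbb Z_k$. A common shift therefore keeps every $d_c$ and the colors selected in step (4). It shifts each class $r(d)\bmod d$, and hence it shifts $\Gamma$.

Throughout step (5), $\Gamma$ is a coset of a subgroup $M\mathbb Z_k$. Processing $d$ replaces it by a coset of $M\mathbb Z_k\cap d\mathbb Z_k$. At the end, $\Gamma$ is a coset of $\bigcap_cd_c\mathbb Z_k$, which preserves every $S_c$. So the sets $S_c-v$ depend neither on $v\in\Gamma$ nor on the common shift. These sets and the colors determine the off-axis part of the posed multiset.

**Runtime.** Step (1) is Lemma 2, and the vertices are numbered by repeated multiplication by the step or its inverse.

For step (2), store the vertices in a grid of side $7/k$. They are at least $4/k$ apart, and $u_v$ is within $2\pi/k$ of $z/|z|$. So each position is found among $O(1)$ vertices in adjacent cells.

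Lemma 1 gives each color an integer identifier of size at most $n$. One radix sort by identifier and position then lists every $S_c$ in order. The identifiers affect no later choice. Least shifts (Booth, 1980) and least periods (Knuth et al., 1977) take time linear in the word lengths, so step (3) takes $O(n)$ time. Step (4) is one scan with an array indexed by $d\le k\le n$.

In step (5), we know $M=k/|\Gamma|$. If $d$ divides $M$, nothing changes and we skip $d$. Otherwise we scan $\Gamma$, and its size at least halves. The total is $O(k)$. ∎

### Proof of Theorem 3

**The axes.** If $|U|\ge3$, a closest pair is not antipodal, so the rotations in step (2) are defined.

Let $\Delta$ be the closest distance. The points of $U$ at distance $\Delta$ from a given one lie on a circle of radius at most $\Delta$, and they are at least $\Delta$ apart. So there are at most six of them, and $|F|\le6|U|$.

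If $|F|>c_0$, the step $g$ has order at least $12$, and $F$ is a union of cosets $f\langle g\rangle$. The map $f\mapsto f\xi$ is constant on each coset. The new set $U$ therefore has at most $|F|/12\le|U|/2$ elements.

Thus the loop ends in expected $O(n)$ time with a nonempty set of at most $\max(2,c_0)$ axes. By Lemma 2, this set rotates with $P$. It depends neither on the input order nor on the random choices.

**The pose.** By Lemma 3, the set of posed multisets over all axes depends only on the $\mathrm{SO}(3)$ orbit, and so does its least element. The unordered pair of results for $P$ and $-P$ depends only on the $\mathrm O(3)$ orbit, because $\mathrm O(3)=\mathrm{SO}(3)\cup-\mathrm{SO}(3)$. We make $O(1)$ calls to Lemma 3 and $O(1)$ comparisons of clouds, each in expected $O(n)$ time.

**Congruence and symmetries.** Two clouds are congruent exactly when, after centering, their posed multisets agree. One more comparison decides this.

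For a non-collinear cloud, let $\mathcal Q(P)$ be the set of all poses that attain the minimum, over all axes, all $v\in\Gamma$, and both signs in the case of $\mathrm O(3)$. It has $O(n)$ elements. The arguments above give $\mathcal Q(RP)=\mathcal Q(P)R^{-1}$ for $R\in G$.

Fix $Q_0\in\mathcal Q(P)$. All poses in $\mathcal Q(P)$ give the same multiset, so every element of $Q_0^{-1}\mathcal Q(P)$ is a symmetry. Conversely, a symmetry $R$ satisfies $\mathcal Q(P)R=\mathcal Q(P)$, so it lies in $Q_0^{-1}\mathcal Q(P)$.

**The algebraic model.** Group vectors by sorting, find closest pairs by divide and conquer (Bentley and Shamos, 1976), and find positions by binary search. Each call on $N$ objects takes $O(N\log N)$ time. The sizes still decrease geometrically, so the total is $O(n\log n)$. ∎

### Proof of Proposition 4

For fixed $n$ and labels, the algebraic version of GridCan, followed by sorting, is a finite algebraic computation tree. Its output is therefore a semialgebraic function of the input. Such a function is $C^1$ on an open set whose complement has lower dimension (Bochnak et al., 1998). This proves the first claim.

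For the second claim, test whether LexiCan's pole is unique and whether a unique off-axis point minimizes $(a,\rho)$. Ranks are compared through label counts, which Lemma 1 provides, so the test takes expected $O(n)$ time. If it succeeds, these two points determine LexiCan's pose, and we return that pose. Otherwise we run GridCan. The outcome of the test depends only on the orbit, so this is a pose algorithm.

The test can fail only where one of the polynomials
$$|\mathbf x_i|^2-|\mathbf x_j|^2,\qquad |\mathbf x_i\times\mathbf x_l|^2,\qquad |\mathbf x_i\times\mathbf x_l|^2-|\mathbf x_j\times\mathbf x_l|^2$$
vanishes, for distinct $i,j,l$. When $n\ge4$, any three points of a centered cloud can be chosen freely. So none of these polynomials vanishes identically, and the test succeeds almost everywhere. ∎
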